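# A Sharp Smoothness Threshold for Planning Under Bellman Closure in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— The error bound of regularized fitted Q-iteration depends on the norms of the Bellman backups. If one assumes only that a backup multiplies the norm by at most a constant $L$, this bound can grow exponentially with the number of iterations. We determine when the growth is a real obstacle, for the Sobolev space of order $\kappa>d/2$ on $[0,1]^d$ and uniformly sampled transitions. With at least two actions and $\kappa>(d+3)/2$, a modified fitted Q-iteration converges in the supremum norm at a polynomial rate whose exponent depends on neither $L$ nor the discount factor. If also $\kappa\ge d^2/4$ and concentrability is bounded, it attains the optimal $L^2$ exponent. For $\kappa<(d+3)/2$, the worst-case supremum-norm exponent of every planner on two-action problems is $O(1/\log L)$. The threshold is produced by the maximum over actions. The case $\kappa=(d+3)/2$ remains open.**

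## I. INTRODUCTION

Regularized Fitted Q-Iteration (RFQI), proposed by Farahmand, Ghavamzadeh, Szepesvári and Mannor [5], replaces each step of value iteration by a penalized regression in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Theorem 2 of [5] requires each backup $TQ_k$ to lie in $\mathcal H$, and Corollary 3 is stated in terms of $B=\max_{k\le K}\|T^kQ_0\|_{\mathcal H}^2$. For a Sobolev space of order $\kappa$ and a fixed $B$, the stated rate with $n$ samples is $n^{-\kappa/(2\kappa+d)}$, up to logarithms. However, the number of iterations $K$ must grow like $\log n$, and $B$ may grow with it.

A natural way to control the backups is to assume *closure*: $\|TQ\|_{\mathcal H}\le L(1+\|Q\|_{\mathcal H})$. A condition of this form is used in [6] for the operator of a fixed policy. Its Hölder version defines the weakly smooth problems of [10], whose regret bound is exponential in the horizon; that work shows such a factor to be necessary in the Lipschitz case. Expanding dynamics can indeed make value functions rough [8]. Other analyses avoid the difficulty by assuming that every *bounded* function has a backup of bounded norm [11], [17]. Iterating the closure inequality only bounds $B$ by a power of $n$ that grows with $\log L$.

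This paper asks whether closure alone can give a rate whose exponent does not depend on $L$. For Sobolev spaces on $[0,1]^d$, the answer changes at

$$\kappa_0=(d+3)/2 .$$

- For $\kappa>\kappa_0$, at least two actions, and uniform samples, it can (Theorem 4). The supremum-norm exponent stays bounded away from zero as $\kappa\downarrow\kappa_0$. Under bounded concentrability, the $L^2$ exponent of [5] is attained without an assumption on $B$ whenever also $\kappa\ge d^2/4$. This last condition is automatic for $d\le3$.
- For $d/2<\kappa<\kappa_0$ and two actions, it cannot, even with adaptive simulator calls (Theorem 5). The lower bound holds for the $L^1$ loss if concentrability is unrestricted, and for the supremum-norm loss if it is bounded. For $\kappa<2$ it also holds for the $L^1$ loss with bounded concentrability.

The reason for the threshold is that the maximum over actions creates kinks. Closure forces the transition kernel to smooth out every kink, and kinks along hyperplanes generate all functions of smoothness $\kappa_0$. Above $\kappa_0$ the kernel therefore gains derivatives. Below $\kappa_0$, a Cantor set that every hyperplane nearly misses can hide an expanding mechanism from the kinks.

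We borrow several tools. The representation by kinks is the Radon-transform embedding of Mao, Siegel and Xu [9]. The action of the absolute value on Besov spaces is due to Bourdaud and Meyer [1] and Oswald [13]. Fitting small components at fine resolution follows multilevel Monte Carlo [7], and our Cantor set is a relative of the hyperplane diffuse sets of [2]. We know of no earlier use of the maximum over actions as a source of regularity.

## II. BACKGROUND AND NOTATION

We consider a Markov Decision Process (MDP) with state space $\mathcal X=[0,1]^d$, $M$ actions, mean rewards $r_a(x)$, and discount factor $\gamma\in(0,1)$. Write $P_af(x)=\int f(y)P(dy|x,a)$, and let $P^\pi$ be the kernel of a policy $\pi$. The Bellman operators on action-value and state-value functions are

$$(TQ)(\cdot,a)=r_a+\gamma P_a\max_{a'}Q(\cdot,a'),\qquad UV=\max_a\,(r_a+\gamma P_aV).$$

Their fixed points are $Q^*$ and $V^*$. The loss of a policy $\pi$ is $\|V^*-V^\pi\|_p$, where norms are taken w.r.t. the uniform distribution $\nu$.

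Let $\mathcal H=H^\kappa(\mathcal X)$ with real $\kappa>d/2$, and $\|Q\|_{\mathcal H}=\max_a\|Q(\cdot,a)\|_{\mathcal H}$. Put

$$V_{\max}=\frac1{1-\gamma},\qquad \beta_2=\kappa,\qquad \beta_\infty=\kappa-\frac d2 .$$

**Assumption A1** There are $M\ge2$ actions, and the rewards lie in $[-1,1]$.

**Assumption A2** For a given $L\ge1$ and every $Q\in\mathcal H^M$, we have $TQ\in\mathcal H^M$ and $\|TQ\|_{\mathcal H}\le L(1+\|Q\|_{\mathcal H})$.

The concentrability coefficient $C_\nu$ is the least constant such that $\nu P^{\pi_1}\cdots P^{\pi_t}\le C_\nu\nu$ for all $t\ge0$ and all policies. It may be infinite unless we say otherwise, and $C_\nu^{1/p}$ means $1$ when $p=\infty$.

We use a sufficiently regular boundary-adapted wavelet basis [3]. Each $\psi_u$ has a dyadic scale $\ell_u$, and the functions $\ell_u^{-d/2}\psi_u$ are orthonormal. At scale $\ell$ there are $O(\ell^{-d})$ of them, their supports have volume $O(\ell^d)$, and the sum of their absolute values is uniformly bounded. The coefficients of $f=\sum_uf_u\psi_u$ satisfy $|f_u|\le c_\psi\|f\|_\infty$ for some $c_\psi\ge1$. Moreover,

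$$\|f\|_{H^t}^2\asymp\sum_uf_u^2\,\ell_u^{d-2t}\qquad(0\le t\le\max\{\kappa,\kappa_0\}).$$

Fix $q>d+2$ and define

$$\|f\|_*^q=\sum_u|f_u|^q\ell_u^{-3}.$$

This is an equivalent norm on the Besov space $B^s_{q,q}$ with $s=(d+3)/q$. For $0<s<1+1/q$, the inequality $\||f|\|\le c\|f\|$ holds in $B^s_{q,q}(\mathbb R^d)$ [1], [13], and by extension on the cube. Our $s$ is in this range. Since $\max(f,g)=(f+g+|f-g|)/2$, it follows that

$$\big\|\max_af_a\big\|_*\le c\max_a\|f_a\|_*. \tag{1}$$

Unless stated otherwise, $c$ is a positive constant depending only on $d,\kappa,M,q$. It may change from line to line.

## III. ALGORITHM

The data are $n$ independent transitions $(X_i,A_i,R_i,X_i')$, with $X_i\sim\nu$ and $A_i$ uniform and independent of $X_i$. They are split into $K$ batches of size $N=\lfloor n/K\rfloor$. The algorithm keeps its state-value function in

$$\mathcal V=\{V\in C(\mathcal X):\ \|V\|_\infty\le V_{\max},\ \|V\|_*\le\Gamma\},$$

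where $\Gamma\ge2$ is given by Theorem 2. This set is convex. It is compact in $C(\mathcal X)$ because $|V_u|\le\Gamma\ell_u^{3/q}$ on it.

Each $V\in\mathcal V$ is split into bands according to the size of its coefficients:

$$V^{(j)}=\sum_{u:\ w_{j+1}<|V_u|\le w_j}V_u\psi_u,\qquad w_j=c_\psi V_{\max}2^{-j},\quad j\ge0 .$$

For labels $Y_i$ on the current batch, the regression at resolution $h$ is

$$\mathrm{Fit}_h(Y)(x,a)=\sum_{u:\ \ell_u\ge h}\psi_u(x)\,\frac{M}{N\ell_u^d}\sum_i\mathbb I_{\{A_i=a\}}\psi_u(X_i)Y_i .$$

For the target norm $p\in\{2,\infty\}$, set

$$h_j=\Big(\frac{2^{-jq}}N\Big)^{1/(2\beta_p+d)},\qquad j_*=\Big\lfloor\frac{2\beta_p}{qd}\log_2N\Big\rfloor .$$

Note that $h_j^d\ge1/N$ for $j\le j_*$. The procedure is shown in Fig. 1. A band of small amplitude produces labels with little noise, so it is fitted with less regularization.

> $V_0\leftarrow0$
> **for** $k=0$ to $K-1$, on a fresh batch, **do**
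> &emsp; $Q_{k+1}\leftarrow\mathrm{Fit}_{h_0}(R)+\gamma\sum_{j=0}^{j_*}\mathrm{Fit}_{h_j}\big(V_k^{(j)}(X')\big)$
> &emsp; $V_{k+1}\leftarrow$ a point of $\mathcal V$ nearest in $\|\cdot\|_p$ to $\max_aQ_{k+1}(\cdot,a)$
> **end for**
> **return** a policy $\hat\pi$ greedy w.r.t. $Q_K$

Fig. 1. Fitted Q-iteration by bands. Ties are broken measurably.

## IV. ERROR PROPAGATION

We first show that smoothness survives any number of backups. We then bound the effect of the regression errors.

*Lemma 1 (closure implies smoothing):* Under A1 and A2, $\|\gamma P_ag\|_{\mathcal H}\le cL\|g\|_{H^{\kappa_0}}$ for every $g\in H^{\kappa_0}(\mathcal X)$.

*Proof:* Apply A2 to $Q=0$, to $Q=t(f,\dots,f)$, and to $Q=t(f,-f,\dots,-f)$. Dividing by $t$ and letting $t\to\infty$ in the last two cases, we get

$$\|r_a\|_{\mathcal H}\le L,\qquad\|\gamma P_af\|_{\mathcal H}\le L\|f\|_{\mathcal H},\qquad\|\gamma P_a|f|\|_{\mathcal H}\le L\|f\|_{\mathcal H}. \tag{2}$$

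Next we recall the representation of [9]. Let $g$ be smooth, and extend it to a smooth compactly supported function with comparable $H^{\kappa_0}$ norm. Fourier inversion in polar coordinates gives

$$g(x)=\int_{S^{d-1}}g_\theta(\theta\cdot x)\,d\theta,\qquad g_\theta(t)=c_d\int_{\mathbb R}|v|^{d-1}\hat g(v\theta)e^{ivt}dv .$$

By Plancherel's theorem,

$$\int\|g_\theta\|_{H^2(\mathbb R)}^2d\theta\le c\int|\xi|^{d-1}(1+|\xi|^2)^2|\hat g(\xi)|^2d\xi\le c\|g\|_{H^{\kappa_0}}^2 .$$

On $[-\sqrt d,\sqrt d]$, the function $g_\theta(s)-\frac12\int_{-\sqrt d}^{\sqrt d}|s-t|g_\theta''(t)dt$ is affine, with coefficients at most $c\|g_\theta\|_{H^2}$. Therefore, on $\mathcal X$,

$$g(x)=g_0(x)+\int|\theta\cdot x-t|\;\zeta(d\theta,dt). \tag{3}$$

Here $g_0$ is affine and $\zeta$ is a signed measure on $S^{d-1}\times[-\sqrt d,\sqrt d]$. The coefficients of $g_0$ and the total variation of $\zeta$ are at most $c\|g\|_{H^{\kappa_0}}$.

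The functions $x\mapsto\theta\cdot x-t$ are uniformly bounded in $\mathcal H$. Applying $\gamma P_a$ under the integral and using (2) proves the claim for smooth $g$. The general case follows by density, since convergence in $H^{\kappa_0}$ implies uniform convergence. ∎

*Theorem 2 (invariant set):* Assume A1, A2 and $\kappa>\kappa_0$, and put $\vartheta=\kappa_0/\kappa<1$. If $\Gamma=(c'LV_{\max})^{2/(1-\vartheta)}$ with $c'=c'(d,\kappa,M,q)$ large enough, then $U\mathcal V\subset\mathcal V$. Moreover, every $V\in\mathcal V$ satisfies

$$\|V^{(j)}\|_\infty\le cw_j(j+\log\Gamma),\qquad\|\gamma P_aV^{(j)}\|_{\mathcal H}\le cL\,w_j^{1-q/2}\Gamma^{q/2}. \tag{4}$$

*Proof:* An index $u$ in band $j$ satisfies $w_{j+1}^q\ell_u^{-3}\le\Gamma^q$. Hence the band involves at most $c(j+\log\Gamma)$ scales, which gives the first bound. In particular, $\sum_jV^{(j)}$ converges uniformly to $V$.

Since $d-2\kappa_0=-3$,

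$$\|V^{(j)}\|_{H^{\kappa_0}}^2\le c\sum_{u\text{ in band }j}V_u^2\ell_u^{-3}\le cw_j^{2-q}\Gamma^q .$$

Lemma 1 now gives the second bound.

For any $g\in\mathcal H$, Hölder's inequality yields

$$\|g\|_*^q\le c\|g\|_\infty^{q-2}\sum_ug_u^2\ell_u^{-3}\le c\|g\|_\infty^{q-2}\|g\|_2^{2(1-\vartheta)}\|g\|_{\mathcal H}^{2\vartheta}\le c\|g\|_\infty^{q-2\vartheta}\|g\|_{\mathcal H}^{2\vartheta}.$$

Taking $g=r_a$ gives $\|r_a\|_*\le cL$. Taking $g=\gamma P_aV^{(j)}$ and using (4) gives

$$\|\gamma P_aV^{(j)}\|_*\le cL\,(j+\log\Gamma)\,w_j^{1-\vartheta}\,\Gamma^\vartheta .$$

This is summable in $j$ because $\vartheta<1$. By (1),

$$\|UV\|_*\le cLV_{\max}\Gamma^\vartheta\log\Gamma ,$$

which is at most $\Gamma$ for the stated choice. Finally, $UV$ is continuous, since $P_aV$ is a uniform limit of functions in $\mathcal H$, and $\|UV\|_\infty\le1+\gamma V_{\max}=V_{\max}$. ∎

The next lemma adapts the usual propagation argument [12]. Let

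$$\eta_k=\max_a|Q_{k+1}(\cdot,a)-r_a-\gamma P_aV_k| .$$

*Lemma 3:* Under the conditions of Theorem 2,

$$\|V^*-V^{\hat\pi}\|_p\le2V_{\max}^2\Big(2C_\nu^{1/p}\max_{k<K}\|\eta_k\|_p+\gamma^K\Big).$$

*Proof:* The function $UV_k$ belongs to $\mathcal V$ and is within $\|\eta_k\|_p$ of $\max_aQ_{k+1}(\cdot,a)$. Thus $\varepsilon_k=|V_{k+1}-UV_k|$ satisfies $\|\varepsilon_k\|_p\le2\|\eta_k\|_p$.

Choose a policy $\pi_k$ attaining $\max_aP_a|V_k-V^*|$ pointwise, and let $D=\max_a|Q_K(\cdot,a)-Q^*(\cdot,a)|$. Then

$$|V_{k+1}-V^*|\le\varepsilon_k+\gamma P^{\pi_k}|V_k-V^*|,\qquad D\le\eta_{K-1}+\gamma P^{\pi_{K-1}}|V_{K-1}-V^*| .$$

Greediness gives $V^*-V^{\hat\pi}\le2\sum_{t\ge0}\gamma^t(P^{\hat\pi})^tD$. Substitute the two recursions and use $|V_0-V^*|\le V_{\max}$. By Jensen's inequality, every product of policy kernels has norm at most $C_\nu^{1/p}$ on $L^p$. Summing the geometric series proves the claim. ∎

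## V. $L^p$-BOUND ABOVE THE THRESHOLD

Define

$$\alpha_p=\frac{\beta_p}{\max\{2\beta_p+d,\ d(d+2)/2\}}.$$

*Theorem 4 ($L^p$-bound):* Assume A1, A2 and $\kappa>\kappa_0$. Let $p\in\{2,\infty\}$ and $0<\alpha<\alpha_p$. Run the algorithm with $K=\lceil V_{\max}\log n\rceil$ and $q$ close enough to $d+2$. Then, for $n\ge2$,

$$\mathbb E\|V^*-V^{\hat\pi}\|_p\le C\,C_\nu^{1/p}\,n^{-\alpha}.$$

Here $C$ is a polynomial in $L$ and $V_{\max}$ whose degree and coefficients depend only on $d,\kappa,M,\alpha$.

If $\beta_p\ge d^2/4$, then $\alpha_p=\beta_p/(2\beta_p+d)$. In this case, for $L$ above a constant depending on $d,\kappa$, no method using these data has a larger worst-case exponent, even when $C_\nu=1$.

*Proof:* If $n<K$, the trivial bound $2V_{\max}$ suffices for any returned policy. So let $n\ge K$, and write $\lesssim$ for an inequality up to a polynomial in $L$, $V_{\max}$ and $\log n$.

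Consider one regression with labels $|Y_i|\le y$, regression function $f$, and resolution $h\ge N^{-1/d}$. Condition on the earlier batches. The estimate of a coefficient at scale $\ell\ge h$ is an unbiased average of $N$ independent terms. Each term has variance at most $cy^2\ell^{-d}$ and size at most $cy\ell^{-d}$.

By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every such estimate in the run has error at most $cy(N\ell^d)^{-1/2}\log n$. The omitted scales contribute at most $ch^{\beta_p}\|f\|_{\mathcal H}$ in $\|\cdot\|_p$. Summing over scales, on this event,

$$\max_a\|\mathrm{Fit}_h(Y)(\cdot,a)-f(\cdot,a)\|_p\le ch^{\beta_p}\|f\|_{\mathcal H}+cy\,(Nh^d)^{-1/2}\log n .$$

For the rewards this is $\lesssim N^{-\beta_p/(2\beta_p+d)}$. For the labels $\gamma V_k^{(j)}(X')$ with $j\le j_*$, (4) gives $y\lesssim2^{-j}$ and $\|f\|_{\mathcal H}\lesssim2^{j(q/2-1)}$. The resolution $h_j$ balances the two terms, and the error is

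$$\lesssim2^{-j}\,2^{jqd/(2(2\beta_p+d))}\,N^{-\beta_p/(2\beta_p+d)} .$$

This expression is monotone in $j$. It equals $N^{-\beta_p/(2\beta_p+d)}$ at $j=0$, and $N^{-2\beta_p/(qd)}$ at $j=\frac{2\beta_p}{qd}\log_2N$. By (4), the discarded bands $j>j_*$ contribute $\lesssim N^{-2\beta_p/(qd)}$. Hence

$$\max_k\|\eta_k\|_p\lesssim N^{-\beta_p/\max\{2\beta_p+d,\ qd/2\}} .$$

Apply Lemma 3 with $\gamma^K\le1/n$, and take $q$ close to $d+2$. The failure event adds at most $2V_{\max}/n$.

Optimality is the usual regression lower bound. Let the next state be uniform regardless of $(x,a)$. Let the rewards be $\pm1$, with mean $f$ for the first action and $-f$ for the others, where $\|f\|_{\mathcal H}\le1$ and $\|f\|_\infty\le1/2$. Then A2 holds with a constant $L$, and $C_\nu=1$. A wrong action at $x$ costs at least $2|f(x)|$.

Build $f$ from smooth bumps of width $h=n^{-1/(2\beta_p+d)}$ and height $\pm ch^{\beta_p}$. Use one bump for $p=\infty$, and of order $h^{-d}$ disjoint bumps for $p=2$. Flipping one sign changes the law of the data by Kullback–Leibler divergence $O(c^2nh^{2\beta_p+d})=O(c^2)$. For small $c$, the two-point method and Assouad's lemma [16] give an expected loss of order at least $h^{\beta_p}$. ∎

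For every $\kappa>\kappa_0$ we have $\alpha_\infty\ge3/\max\{2d+6,\,d(d+2)\}$. The exponent is optimal throughout $\kappa>\kappa_0$ when $p=\infty$ and $d\le2$, and when $p=2$ and $d\le3$. For $p=2$, the optimal exponent is that of [5, Corollary 3] with $s=2\kappa$.

## VI. A CANTOR-SET PROBLEM BELOW THE THRESHOLD

In this section a *planner* makes $n$ simulator calls at adaptively chosen state-action pairs and returns a policy $\hat\pi$. This includes the sampling scheme of Section III.

*Theorem 5 (lower bound):* Let $M=2$ and $d/2<\kappa<\kappa_0$. There are constants $L_0,c_1,C_1$, depending only on $d$ and $\kappa$, such that (a) and (b) hold for all $L\ge L_0$, $\gamma\in(0,1)$, $n\ge1$ and every planner, with

$$\delta_n=\frac{\gamma^2}8\,(2n)^{-c_1\log(1/\gamma)/\log L}.$$

(a) Some MDP satisfying A1 and A2 has $\mathbb E\|V^*-V^{\hat\pi}\|_1\ge\delta_n$.

(b) Some MDP satisfying A1, A2 and $C_\nu\le C_1$ has $\mathbb E\|V^*-V^{\hat\pi}\|_\infty\ge\delta_n$.

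(c) Suppose also $\kappa<2$. For every $\gamma$ and $\epsilon>0$ there are $L,C,c_2>0$ such that, for every $n$ and every planner, some MDP satisfying A1, A2 and $C_\nu\le C$ has $\mathbb E\|V^*-V^{\hat\pi}\|_1\ge c_2n^{-\epsilon}$.

In the hard problem, each transition moves the state $m$ generations up a tree of nested cubes, and the reward is at the root. A choice made $Km$ generations deep then matters after only $K$ steps. The main work is to verify A2. Write $\beta=\kappa-d/2\in(0,3/2)$, and let $tI$ be the cube concentric with $I$ and $t$ times as wide.

*Lemma 6:* Let $b$ be even and $\delta=1/(16b)$. The cube $I=[-\frac12,\frac12]^d$ contains $b$ closed cubes of side $\delta$, called its *children*, with the following properties.

1. Their centers are symmetric about the origin.
2. Their doubles lie in $\frac12I$, are pairwise disjoint, and miss $\delta I$.
3. Every hyperplane meets at most $c\log b$ of them.

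*Proof:* Take the centers $\pm z_i$, $1\le i\le b/2$, where $z_i=(4i\delta,Z_i)$ and the $Z_i$ are independent and uniform on $[-\frac18,\frac18]^{d-1}$. Properties 1 and 2 are immediate.

Fix a slab of half-width $\sqrt d\,\delta$. Perturb the first coordinate of $z_i$ uniformly in $[-2\delta,2\delta]$. The perturbed points are uniform on boxes in $I$ with disjoint interiors and volume $4^{2-d}\delta$. If $z_i$ is in the slab, its perturbation is in the slab widened by $2\delta$, which meets $I$ in volume at most $c\delta$. So the expected number of $z_i$ in the slab is at most $c$. By independence, this number exceeds $t$ with probability at most $ce^{-t}$.

There is a family of at most $b^c$ such slabs in which, for every hyperplane, one slab contains all points of $I$ within $\sqrt d\,\delta/2$ of that hyperplane. A union bound gives property 3 for the cubes centered at the $z_i$ with positive probability. Reflection handles the $-z_i$. ∎

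Start from $I_0=[\frac38,\frac58]^d$ and repeat this pattern inside every cube. Generation $j$, denoted by $\mathcal I_j$, consists of $b^j$ cubes of side $\ell_j=\delta^j/4$. Let $\mu_j$ be the uniform distribution on $\bigcup_{I\in\mathcal I_j}\delta I$, and put

$$G=\sqrt b\,\delta^{-\beta}>1,\qquad\tau=\sqrt b\,\delta^\beta=\tfrac14\delta^{\beta-1/2}.$$

*Lemma 7:* For every sufficiently large even $b$ there is $c_b=c_b(d,\kappa)$ such that, for all $Q\in\mathcal H^2$ and $V=\max_aQ(\cdot,a)$,

$$\sum_{j\ge0}G^{2j}\,|\mu_{j+1}V-\mu_jV|^2\le c_b\|Q\|_{\mathcal H}^2 .$$

*Proof:* Let $\bar\kappa=\lfloor\kappa\rfloor+1$. Denote by $e_I(f)$ the distance in $L^\infty(I)$ from $f$ to the affine functions. Denote by $E_I(f)$ its distance to the polynomials of degree less than $\bar\kappa$. Constants written $c$ do not depend on $b$.

For $I\in\mathcal I_j$, the restrictions of $b^j\mu_j$ and $b^j\mu_{j+1}$ to $I$ are probability measures with the same mean. Hence

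$$G^j|\mu_{j+1}V-\mu_jV|\le2\tau^{-j}\sum_{I\in\mathcal I_j}e_I(V).$$

The function $V$ is the sum of an element of $\mathcal H$ and the absolute value of another. It therefore suffices to show, for $f\in\mathcal H$, that the sequences

$$y_j=\tau^{-j}\sum_{I\in\mathcal I_j}e_I(f),\qquad z_j=\tau^{-j}\sum_{I\in\mathcal I_j}e_I(|f|)$$

have $\ell^2$ norm at most $c_b\|f\|_{\mathcal H}$. We begin with $x_j=\tau^{-j}\sum_{I\in\mathcal I_j}E_I(f)$.

*Step 1: polynomials.* Extend $f$ to $\mathbb R^d$ and fix $t\in(d/2,\kappa)$. For $s\in\{t,\bar\kappa\}$ and $I\in\mathcal I_j$, the Bramble–Hilbert lemma [4] and the Sobolev embedding give

$$E_I(g)\le c\,\ell_j^{s-d/2}|g|_{H^s(I)} .$$

The squared Sobolev–Slobodeckij seminorms on disjoint cubes sum to at most the squared seminorm on $\mathbb R^d$. Use $s=\bar\kappa$ for the frequencies $|\xi|\le1/\ell_j$ of $f$, and $s=t$ for the rest. With the Cauchy–Schwarz inequality, this gives

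$$x_j^2\le\delta^{-2\beta j}\sum_{I\in\mathcal I_j}E_I(f)^2\le c\,\ell_j^{-2\kappa}\int\min\{(\ell_j|\xi|)^{2t},(\ell_j|\xi|)^{2\bar\kappa}\}\,|\hat f(\xi)|^2d\xi .$$

Since $t<\kappa<\bar\kappa$, summing over $j$ yields $\|x\|_{\ell^2}\le c\|f\|_{\mathcal H}$.

*Step 2: affine functions.* Let $g$ attain $E_I(f)$, and let $I'$ be a child of $I$. Taylor's formula and the equivalence of norms on polynomials modulo affine functions give $e_{I'}(g)\le c\delta^2e_I(g)$. Consequently,

$$\sum_{I'}e_{I'}(f)\le cb\delta^2e_I(f)+cbE_I(f). \tag{5}$$

*Step 3: kinks.* Let the affine function $g$ attain $e_I(f)$, where $I\in\mathcal I_j$. Then $e_{I'}(|g|)=0$ unless $g$ is nonconstant and its zero hyperplane meets $I'$. This happens for at most $c\log b$ children, and for each of them

$$e_{I'}(|g|)\le\sqrt d\,\delta\ell_j|\nabla g| .$$

If there is such a child, $g$ vanishes at some point of $\frac12I$. The second difference of $|g|$ at that point, with step $\ell_j/4$ in the direction of $\nabla g$, equals $\ell_j|\nabla g|/2$. It is also at most $4e_I(|g|)$, so $\ell_j|\nabla g|\le8e_I(|g|)$. Since $|f|$ and $|g|$ differ by at most $e_I(f)$ on $I$, we obtain

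$$\sum_{I'}e_{I'}(|f|)\le c\,\delta\log b\;e_I(|f|)+cb\,e_I(f). \tag{6}$$

*Step 4: summation.* The hypothesis $\kappa<\kappa_0$ says exactly that $\beta-\frac12<1$. So, for large $b$, both $cb\delta^2$ and $c\delta\log b$ are at most $\tau/2$. Summing (5) and (6) over $\mathcal I_j$ gives

$$y_{j+1}\le\tfrac12y_j+c_bx_j,\qquad z_{j+1}\le\tfrac12z_j+c_by_j .$$

Also $y_0,z_0\le\|f\|_\infty\le c\|f\|_{\mathcal H}$. Young's convolution inequality now bounds $\|y\|_{\ell^2}$, and then $\|z\|_{\ell^2}$. ∎

*Proof of Theorem 5:* Fix $b$ as in Lemma 7 and an integer $m\ge1$. Let $K\ge2$ be the least integer with $b^{Km}\ge2n$, and put $J=Km$. Then

$$K\le2+\frac{\log(2n)}{m\log b}. \tag{7}$$

*The MDPs.* For each cube $I$, let $\chi_I$ be a rescaled copy of one fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $I$ and supported in $2I$. Put $\chi_j=\sum_{I\in\mathcal I_j}\chi_I$ for $j\le J$, and $\chi_{J+1}=0$. Then $\chi_j=1$ on the support of $\chi_{j+1}$. On the support of $\mu_j$ we have $\chi_j=1$ and $\chi_{j+1}=0$.

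The reward is $\chi_0-\chi_1$, deterministically and for both actions. For $\omega\in\{1,2\}^{\mathcal I_J}$, let $\chi^a=\sum_{I\in\mathcal I_J:\,\omega_I=a}\chi_I$ and define

$$P(\cdot|x,a)=(1-\chi_0(x))\mu_{\rm out}+\sum_{j=0}^J(\chi_j-\chi_{j+1})(x)\,\mu_{(j-m)_+}+\chi^a(x)\,(\mu_{J-2m}-\mu_{J-m}).$$

This is a probability kernel because $0\le\chi^a\le\chi_J$. We take $\mu_{\rm out}=\mu_J$ for (a), and $\mu_{\rm out}=\mu_0$ for (b) and (c).

*Closure.* Let $V=\max_aQ(\cdot,a)$ and $\Delta_j=\mu_{j+1}V-\mu_jV$. Summation by parts gives

$$P_aV=(1-\chi_0)\,\mu_{\rm out}V+\chi_0\,\mu_0V+\sum_{j=m+1}^J\Delta_{j-m-1}\chi_j-\chi^a\sum_{j=J-2m}^{J-m-1}\Delta_j . \tag{8}$$

The cutoffs of one generation have disjoint supports, so

$$\|\chi_j\|_2\le cG^j\ell_j^\kappa,\qquad\|\chi_j\|_{H^{\bar\kappa}}\le cG^j\ell_j^{\kappa-\bar\kappa}.$$

The same bounds, with $j=J$, hold for $\chi^a$. The discrete $J$-method for the real interpolation identity $H^\kappa=(L^2,H^{\bar\kappa})_{\kappa/\bar\kappa,2}$ [15] then gives, for all real $t_j$,

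$$\Big\|\sum_jt_j\chi_j\Big\|_{\mathcal H}^2\le c_b\sum_jt_j^2G^{2j},\qquad\|\chi^a\|_{\mathcal H}\le c_bG^J .$$

The first two terms of (8) have norm at most $c\|Q\|_{\mathcal H}$. By Lemma 7, the third has norm at most $c_bG^{m+1}\|Q\|_{\mathcal H}$. That lemma also gives $|\Delta_j|\le c_bG^{-j}\|Q\|_{\mathcal H}$, so the fourth has norm at most $c_bG^{2m}\|Q\|_{\mathcal H}$. The reward has norm at most $c_b$.

Thus A2 holds with the constant $c_bG^{2m}$, uniformly in $n$ and $\omega$. For (a) and (b), take the largest $m$ with $c_bG^{2m}\le L$. For suitable $L_0$ and $c_1$, and all $L\ge L_0$, we have $m\ge1$ and $m\log b\ge(\log L)/c_1$.

*The loss.* On the support of $\mu_j$, $j<J$, every policy has value $\gamma^{\lceil j/m\rceil}V_{\max}$. On a cube $I\in\mathcal I_J$, the action $\omega_I$ is therefore better than the other by

$$\gamma(\gamma^{K-2}-\gamma^{K-1})V_{\max}=\gamma^{K-1}.$$

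Draw the $\omega_I$ independently and uniformly. A simulator call at $x$ depends on $\omega_I$ only if $x\in2I$, and these doubles are disjoint. After $n\le b^J/2$ calls, at least half of them have not been queried. Conditionally on the planner's history and randomness, their labels are still uniform.

So the returned policy takes the wrong action with probability at least $1/4$, on average over $\omega$ and $x\sim\mu_J$. The same holds for $x$ uniform on $\bigcup_{I\in\mathcal I_J}I$. The average supremum-norm loss is thus at least $\gamma^{K-1}/4$.

When $\mu_{\rm out}=\mu_J$, every state outside $2I_0$ moves to $\mu_J$. These states have measure at least $1/2$, so the average $L^1$ loss is at least $\gamma^K/8$. In each case some fixed $\omega$ attains the average, and (7) gives the bound $\delta_n$.

*Concentrability.* Let $\mu_{\rm out}=\mu_0$ and start from $\nu$. Under any sequence of policies, the law at a time $t\ge1$ is a mixture of the $\mu_j$, whose supports are disjoint.

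For $j\ge1$, the support of $\chi_j$ cannot be entered from outside. The weight of $\mu_j$ is hence at most $b^j(2\ell_j)^d$, while its density is $b^{-j}(\delta\ell_j)^{-d}$. The density of $\mu_0$ is $(4/\delta)^d$. Therefore $C_\nu\le(4/\delta)^d$, which completes (a) and (b).

*Part (c).* First let $d=1$ and $m=1$. The intervals in $\mathcal I_J$ have total length $16^{-K}/4$. The average $L^1$ loss is therefore at least $\frac1{16}(\gamma/16)^K$. By (7), this is at least $c_2n^{-\epsilon}$ once $b$ is large enough that $\log(16/\gamma)/\log b\le\epsilon$.

For general $d$, run this one-dimensional MDP in the first coordinate and redraw the other coordinates $y'$ uniformly at each step. A backup of $Q$ is then the average over $y'$ of the one-dimensional backups of its slices, and it depends on $x_1$ alone. Assumption A2 follows from

$$\int\|f(\cdot,y')\|_{H^\kappa([0,1])}^2\,dy'\le c\|f\|_{\mathcal H}^2 .$$

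The bounds on the loss and on $C_\nu$ are unchanged. ∎

## VII. DISCUSSION

Theorems 4 and 5 show that the best supremum-norm exponent valid for all $L$ jumps at $\kappa=(d+3)/2$. It is zero below this order and bounded away from zero above it. In dimensions one and two, it jumps directly to the exponent of ordinary regression. For $d=1$ the same is true in the setting of [5], with the $L^2$ loss and any finite bound on concentrability.

The same mechanism limits how smooth the kernel can be. The experiments in [5] use a Gaussian kernel, for which closure is impossible.

*Proposition 8:* Let $\mathcal H$ instead be the RKHS of $\exp(-|x-y|^2/(2\sigma^2))$ on $\mathcal X$. Then no MDP satisfies A1 and A2, for any $L$.

*Proof:* Put $\phi(x)=\exp(-|x|^2/(2\sigma^2))$. This RKHS contains $\phi$ times any polynomial, and it contains no nonzero constant [14]. The derivation of (2) applies to it unchanged. Apply (3) to $g=1/\phi$, multiply by $\phi$, and apply $P_a$. This gives

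$$1=P_a1=P_a(\phi g_0)+\int P_a|f_{\theta,t}|\;\zeta(d\theta,dt),\qquad f_{\theta,t}(x)=\phi(x)(\theta\cdot x-t).$$

The $f_{\theta,t}$ are uniformly bounded in $\mathcal H$, so (2) puts the right-hand side in $\mathcal H$. This is a contradiction. ∎

Several questions are not settled here. The order $\kappa=\kappa_0$ is covered by neither theorem. For the $L^2$ loss with bounded concentrability and $d\ge2$, the orders $2\le\kappa\le\kappa_0$ with $\kappa>d/2$ remain undecided. We do not know whether $\alpha_p$ is optimal when $\beta_p<d^2/4$. Finally, our upper bound concerns sample size, for an algorithm that knows $L$ and includes a convex projection. Whether RFQI with a single regularization coefficient has an exponent independent of $L$ above the threshold is open.

## REFERENCES

[1] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97:351–360, 1991.

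[2] R. Broderick, L. Fishman, D. Kleinbock, A. Reich, and B. Weiss. The set of badly approximable vectors is strongly $C^1$ incompressible. *Mathematical Proceedings of the Cambridge Philosophical Society*, 153:319–339, 2012.

[3] A. Cohen. *Numerical Analysis of Wavelet Methods*. Elsevier, 2003.

[4] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463, 1980.

[5] A. M. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized fitted Q-iteration for planning in continuous-space Markovian decision problems. In *American Control Conference*, 2009.

[6] A. M. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized policy iteration with nonparametric function spaces. *Journal of Machine Learning Research*, 17:1–66, 2016.

[7] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

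[8] H. Harder and S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.

[9] T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv preprint, 2024.

[10] D. Maran, A. M. Metelli, M. Papini, and M. Restelli. No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792, 2024.

[11] D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. arXiv:2410.24071, 2024.

[12] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46:541–561, 2007.

[13] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, 33:57–66, 1992.

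[14] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

[15] H. Triebel. *Interpolation Theory, Function Spaces, Differential Operators*. North-Holland, 1978.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] Z. Yang, C. Jin, Z. Wang, M. Wang, and M. I. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. In *Advances in Neural Information Processing Systems*, 2020.
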